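# Compressing the Null Distribution of the Paired-Permutation Test

Claude

*Autonomous unpublished manuscript*

## Abstract

For a test statistic built from $m$ additive integer scores of size at most $G$, the null distribution of the paired-permutation test is a convolution of $N$ factors, one per dataset entry. We prove that it is always within total variation distance $\delta$ of a convolution of only
$$2^{O\left(\sqrt{m\log GN+\log(1/\delta)}\right)}$$
factors, each with at most that many values. For fixed $m$ and polynomially bounded $G$ and $1/\delta$, this is $N^{o(1)}$, and a deterministic algorithm finds the factors in $N^{1+o(1)}$ time. The size is optimal up to the constant in the exponent. No assumption is made on the data. As consequences, a Monte Carlo sample costs $N^{o(1)}$ time, and the Monte Carlo rate $\varepsilon^{-2}$ can be beaten for every semialgebraic statistic. Piecewise-linear statistics have $p$-values with certified error $\varepsilon$ in $(N+1/\varepsilon)^{1+o(1)}$ expected time for every fixed $m$.

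## 1 Introduction

How much of a test set does a significance test need to remember? Zmigrod et al. (2022) studied the paired-permutation test for statistics that depend on the data through $m$ sums of integer scores. They computed the exact $p$-value by an $N$-fold convolution in $O((GN)^m\log GN\log N)$ time (see also Pagano and Tritchler, 1983). This is fast for accuracy. It is out of reach for finely graded scores, where $G$ is large, and for metrics with many components, where $m$ is large. The usual alternative is Monte Carlo (MC), which reads all $N$ entries for every sample and takes $O(N/\varepsilon^2)$ time for error $\varepsilon$.

This paper shows that the $N$-fold convolution is almost entirely redundant. Fix $m$, and let $G$ and $1/\delta$ be polynomial in $N$, for instance $G=N^{10}$ and $\delta=N^{-100}$. We prove the following.

- Every dataset has the same null distribution, up to error $\delta$, as a dataset made of copies of only $2^{O(\sqrt{\log N})}$ of its entries (Theorem 1).
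- A representation of this size as a short convolution can be computed deterministically in almost-linear time (Theorem 2).
- Every representation needs $2^{\Omega(\sqrt{\log N})}$ bits on some datasets, already for $m=1$, $G=N$ and $\delta=N^{-3}$ (Theorem 4).

One compressed representation serves every statistic built from the same scores. It gives the following expected running times (§5), stated for polynomially bounded $K$ and $1/\varepsilon$ and up to an arbitrarily small power of $N$.

| Statistic | Guarantee | Time |
|---|---|---|
| Any | $K$ independent MC samples | $N+K$ |
| Semialgebraic | mean absolute error $\varepsilon$ | $N+\varepsilon^{-2m/(m+1)}$ |
| Semialgebraic | error at most $\varepsilon$, always | $N+\varepsilon^{-m}$ |
| Piecewise linear | error at most $\varepsilon$, always | $N+\varepsilon^{-1}$ |
| Piecewise linear | exact decision, under the null, ties broken at random | $N$ |

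The closest structural results concern sums of arbitrary independent variables on $\{0,\dots,G\}$. Following Daskalakis and Papadimitriou (2015), Diakonikolas et al. (2016) showed that describing such a sum takes $\log N+\Theta(G\log^2(1/\delta))$ bits for small $\delta$. We show that for the fair two-valued summands of a permutation test, the dependence on $G$ is subpolynomial. De et al. (2018) study sums that are assumed to have few distinct weights. Sparsifiers of abelian Cayley graphs (Khanna et al., 2024; Basu et al., 2026) depend only logarithmically on the group size, but quadratically on the inverse error, so they give no compression at error $1/N$.

On the algorithmic side, a one-sided test with $m=1$ counts knapsack solutions. Randomized schemes with *relative* error are now almost linear in $N$ for that problem (Chen et al., 2026; arXiv:2612.19605), improving on Feng and Jin (2025). For several linear constraints, the schemes of Gopalan et al. (2010) have an exponent that grows with the number of constraints. Likewise, the exponents of Abraham's (2026) general exact algorithms for count data grow with the number of categories. Domingo-Enrich et al. (2025) save time by permuting bins of data, which gives a valid but different test. We approximate the $p$-value of the original test, with additive error.

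## 2 Paired-Permutation Testing

**Preliminaries.** Two systems produce entries $u_1,\dots,u_N$ and $v_1,\dots,v_N$. A scoring function $g$ maps a pair of entries to $\{-G,\dots,G\}^m$, where $G\ge1$ and $N\ge2$. Following Zmigrod et al. (2022), the local effects of staying and swapping are $\overrightarrow{\xi_n}=g(u_n,v_n)$ and $\overleftarrow{\xi_n}=g(v_n,u_n)$. We write
$$s_0=\sum_{n=1}^N\overrightarrow{\xi_n},\qquad x_n=\overleftarrow{\xi_n}-\overrightarrow{\xi_n}.$$

**The null distribution.** Each pair is swapped independently with probability $1/2$. The total score is then
$$S=s_0+\sum_{n=1}^N B_nx_n,$$
where the $B_n$ are independent fair bits. It lies in the box $\{-GN,\dots,GN\}^m$.

**The test statistic and the $p$-value.** A **structured test statistic** is any real function $h$ of the total score. Its $p$-value is
$$p=\mathbb P[S\in A],\qquad A=\{y: h(y)\ge h(s_0)\}.$$
The total variation distance is $d_{\rm TV}(S,S')=\sup_E|\mathbb P[S\in E]-\mathbb P[S'\in E]|$. If it is at most $\delta$, then $S'$ gives the $p$-value of *every* $h$ to within $\delta$.

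**The size parameter.** Fix $\delta\in(0,1)$. Let $W$ be the least power of two exceeding $2GN$. Let $\beta\ge3$ be the least integer such that
$$q:=2^{\beta^2}\ \ge\ \max(W^m,1/\delta).$$
Thus $\beta=O(\sqrt{m\log GN+\log(1/\delta)})$, $m\le\beta^2$ and $2N<q$. We have $2^{O(\beta)}=N^{o(1)}$ whenever $m\log GN+\log(1/\delta)=o(\log^2N)$. We also set $\Gamma=2^{10\beta}$. In §3 and §4, hidden constants are absolute and time means bit operations.

**Frequencies.** Let $\kappa(y)=\sum_{j=1}^m y_jW^{j-1}\bmod q$. This map is additive. It is injective on the box, because $W^m$ divides $q$ and two points of the box differ by less than $W$ in each coordinate. For a **frequency** $\omega\in\mathbb Z_q$, define the transform $\widehat S(\omega)=\mathbb E\,e^{2\pi\mathrm i\omega\kappa(S)/q}$. If $S'$ also lies in the box, Fourier inversion on $\mathbb Z_q$ gives
$$d_{\rm TV}(S,S')\le q\max_\omega|\widehat S(\omega)-\widehat{S'}(\omega)|.\tag{1}$$
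The **phase** of entry $n$ at $\omega$ is the number $\rho_n\in(-\pi,\pi]$ congruent to $2\pi\omega\kappa(x_n)/q$ modulo $2\pi$. The transform of $B_nx_n$ is $\phi_n=(1+e^{\mathrm i\rho_n})/2$, and
$$|\phi_n|=\cos(\rho_n/2)\le e^{-\rho_n^2/8}.\tag{2}$$

## 3 Hidden Linear Structure

Matching the moments of $S$ does not control total variation, because moments miss periodic behavior such as parity (Diakonikolas et al., 2016). A dataset may contain many approximate periodicities, and there are too many frequencies to inspect. We show that, once a few entries are set aside, $\beta$ new coordinates per entry capture all the periodicities that matter. The principle resembles inverse Littlewood–Offord theory (Tao and Vu, 2010).

The first step uses the bucketing technique of Blum et al. (2003).

**Lemma 1.** *For any nonempty set $I$ of entries, we can find in $|I|\,2^{O(\beta)}$ time a set $Q\subseteq I$ with $|Q|\le\beta2^\beta$, and vectors $c_n\in\mathbb Z^Q$ with $\|c_n\|_1\le2^\beta$, such that*
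$$\kappa(x_n)\equiv\sum_{k\in Q}c_{n,k}\,\kappa(x_k)\pmod q\qquad\text{for all }n\in I.$$

*Proof.* Start with $Q=\varnothing$ and every $c_n=0$. For $n\notin Q$, let $r_n$ be the left side minus the right side, modulo $q$. We maintain that after $j$ rounds, $2^{j\beta}$ divides $r_n$ and $\|c_n\|_1\le2^j-1$.

In round $j+1$, group the entries outside $Q$ by $r_n\bmod 2^{(j+1)\beta}$. There are at most $2^\beta$ groups. Move one entry $k$ of each group into $Q$. For every other $n$ in that group, replace $c_n$ by $c_n+e_k-c_k$, where $e_k$ is a unit vector. This replaces $r_n$ by $r_n-r_k$, so both invariants are preserved.

After $\beta$ rounds every remaining $r_n$ is zero. Finally, set $c_k=e_k$ for $k\in Q$. ∎

**Lemma 2.** *In $N2^{O(\beta)}$ time we can partition the entries into sets $H$ and $I$ with $|H|\le2^{O(\beta)}$, and compute vectors $a_n\in\mathbb Z^\beta$ of $2^{O(\beta)}$ bits for $n\in I$, such that every frequency is of at least one of two kinds:*

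- ***damped:*** $\prod_{n\in H}|\phi_n|\le q^{-4}$;
- ***linear:*** *there is $\theta\in\mathbb R^\beta$ with $\rho_n=\langle\theta,a_n\rangle$ and $|\rho_n|\le4^{-\beta}$ for all $n\in I$.*

*Proof.* Starting from all entries, apply Lemma 1 a total of $\Gamma$ times. Each time, move its set $Q$ into $H$. Let $I$ be what remains. If the entries run out, every frequency is vacuously linear, so assume $I\ne\varnothing$.

*A large phase.* Suppose $|\rho_n|>4^{-\beta}$ for some $n\in I$. Distance to $2\pi\mathbb Z$ is subadditive, so each of the $\Gamma$ disjoint sets $Q$ satisfies $|\rho_n|\le2^\beta\max_{k\in Q}|\rho_k|$. Each therefore contains a phase larger than $8^{-\beta}$ in absolute value. By (2),
$$\prod_{k\in H}|\phi_k|\le\exp(-\Gamma\,64^{-\beta}/8)=\exp(-16^\beta/8)\le q^{-4},$$
and the frequency is damped.

*Only small phases.* Now suppose $|\rho_n|\le4^{-\beta}$ for all $n\in I$. Call $z\in\mathbb Z^I$ a **short relation** if $\|z\|_1\le4^\beta$ and $\sum_nz_n\kappa(x_n)\equiv0\pmod q$. For such $z$, the number $\sum_nz_n\rho_n$ is a multiple of $2\pi$ with absolute value at most $1$. Hence
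$$\sum_{n\in I}z_n\rho_n=0.\tag{3}$$
It remains to find enough short relations, without knowing the frequency.

Apply Lemma 1 once more to $I$, obtaining $Q$ and the $c_n$, but remove nothing. Each $e_n-c_n$ is a short relation. So $\rho_n=\langle c_n,\rho_Q\rangle$, where $\rho_Q=(\rho_k)_{k\in Q}$.

Set $V=\mathbb R^Q$. While $\dim V\ge\beta$, do the following. Choose a set $R\subseteq Q$ of $\beta$ coordinates such that $V$ projects onto $\mathbb R^R$. The lattice
$$\Big\{z\in\mathbb Z^R:\sum_{k\in R}z_k\kappa(x_k)\equiv0\pmod q\Big\}$$
has rank $\beta$ and determinant at most $q$, and a basis is computable in polynomial time by Hermite normal form. The LLL algorithm (Lenstra et al., 1982) finds in polynomial time a nonzero lattice vector with $\|z\|_2\le2^{(\beta-1)/4}\det^{1/\beta}$. Here this gives $\|z\|_1\le\sqrt\beta\,2^{5\beta/4}\le4^\beta$, so $z$ is a short relation. Replace $V$ by $V\cap z^\perp$. The dimension drops by the choice of $R$.

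After at most $|Q|$ steps, $\dim V<\beta$. Gaussian elimination gives a matrix $P\in\mathbb Z^{Q\times\beta}$ of $2^{O(\beta)}$ bits whose columns span $V$, padded with zero columns. Define $a_n=P^\top c_n$. This construction does not depend on the frequency. By (3) we have $\rho_Q\in V$, so $\rho_Q=P\theta$ for some $\theta$. Then $\rho_n=\langle\theta,a_n\rangle$. ∎

Moment matching does work in the coordinates $a_n$. A vector in $\mathbb Z^\beta$ has $\binom{3\beta}{\beta}\le8^\beta$ monomials of degree at most $2\beta$, including the constant monomial.

**Theorem 1.** *For any dataset there are integers $w_n\ge0$ with sum $N$, at most $2^{O(\beta)}$ of them nonzero, with the following property. The dataset containing $w_n$ copies of entry $n$ has the same observed total $s_0$, and its null distribution is within $\delta$ of the original in total variation.*

*Proof.* Apply Lemma 2 and set $w_n=1$ on $H$. For $n\in I$, let $M_n$ be the integer vector listing $\overrightarrow{\xi_n}$ and all monomials of $a_n$ of degree at most $2\beta$. It has $D\le m+8^\beta$ coordinates, each bounded in absolute value by some $L$ with $\log L\le2^{O(\beta)}$.

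Among the nonnegative integer solutions of $\sum_Iw_nM_n=\sum_IM_n$, choose one with the smallest support $T$. The constant monomial gives $\sum_Iw_n=|I|$, and the first $m$ coordinates preserve $s_0$.

We bound $|T|$ by the argument of Eisenbrand and Shmonin (2006). Suppose two different subsets of $T$ have the same sum of vectors $M_n$. Deleting their common elements leaves disjoint sets $T_1,T_2$ of equal positive size. Subtract $\min_{T_1}w_n$ from each weight in $T_1$ and add it to each weight in $T_2$. This gives a solution with smaller support, a contradiction. Hence $2^{|T|}\le(2NL+1)^D$, and $|T|\le2^{O(\beta)}$.

At a damped frequency, both transforms have modulus at most $q^{-4}$. At a linear frequency, we expand the logarithm of the transform, as Diakonikolas et al. (2016) do near each of its peaks. The function
$$F(z)=\log\frac{1+e^{\mathrm iz}}2=\frac{\mathrm iz}2+\log\cos\frac z2$$
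is analytic with $|F|\le1$ on the closed unit disk, so its Taylor coefficients have modulus at most $1$. Its Taylor polynomial $F_0$ of degree $2\beta$ therefore satisfies
$$|F(\rho_n)-F_0(\rho_n)|\le2\cdot4^{-\beta(2\beta+1)}\le q^{-4}.$$
Since $\rho_n=\langle\theta,a_n\rangle$, the choice of weights gives $\sum_Iw_nF_0(\rho_n)=\sum_IF_0(\rho_n)$. Thus $\sum_Iw_nF(\rho_n)$ and $\sum_IF(\rho_n)$ differ by at most $2Nq^{-4}\le q^{-3}$. Both have nonpositive real part, where the exponential is $1$-Lipschitz. By (1), the distance is at most $q^{-2}\le\delta$. ∎

**Example.** Take $m=1$ and $g(u,v)=u-v$. Theorem 1 says that a random signed sum of $N$ polynomially bounded integers is within $N^{-100}$ of a random signed sum that uses only $2^{O(\sqrt{\log N})}$ distinct integers.

## 4 A Compressed Null Distribution

The pigeonhole step in Theorem 1 is not efficient. To obtain an algorithm, we merge entries into blocks and replace the sum over each block by a random vector with few values.

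> **Algorithm 1:** `compress`
>
> 1. Compute $H$, $I$ and the $a_n$ by Lemma 2. Output $B_nx_n$ for each $n\in H$.
> 2. Make each $n\in I$ an active block.
> 3. While there are active blocks:
>    - Repeat $\Gamma$ times: retire a spanner of the active blocks (§4.1).
>    - If an odd number of blocks remain, retire one more.
>    - Merge the remaining blocks in pairs, and reduce each support (§4.2).
> 4. Output $X_C$ for each retired block $C$, with probabilities rounded to multiples of $q^{-4}$.

### 4.1 Retiring Blocks by Spanners

For a block $C\subseteq I$, let $\Sigma_C=\sum_{n\in C}a_na_n^\top$. A **spanner** is a set of at most $\beta^2$ active blocks such that every active $\Sigma_C$ is a linear combination of their matrices with coefficients in $[-2,2]$.

We find one by the exchange procedure of Awerbuch and Kleinberg (2008). View the matrices as integer vectors, and restrict to a set of coordinates onto which their span projects isomorphically. Choose a basis among them. While some vector has a coefficient larger than $2$ in absolute value, exchange it for the corresponding basis vector. Each exchange more than doubles the absolute determinant, which is a positive integer of $2^{O(\beta)}$ bits. The procedure therefore takes $2^{O(\beta)}$ time per active block.

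We call the blocks that are active at the start of an iteration of step 3 a **level**. There are at most $\log_2N+1\le\beta^2$ levels. The retired blocks partition $I$, and there are at most $\beta^2(\Gamma\beta^2+1)=2^{O(\beta)}$ of them.

### 4.2 Reducing Supports by Moment Matching

For a swap pattern $b\in\{0,1\}^C$, let $Y_C(b)=\sum_{n\in C}(2b_n-1)a_n$. Each block carries a distribution $\nu_C$ on at most $8^\beta$ patterns with the following invariant:

> Every moment of $Y_C$ of degree at most $2\beta$ is the same under $\nu_C$ as under uniform swaps.

We define $X_C=\sum_{n\in C}b_nx_n$ with $b\sim\nu_C$. For each pattern we store only its probability and the values of $X_C$ and $Y_C$.

A singleton carries the uniform distribution. When two blocks merge, the product of their distributions has the right moments and at most $64^\beta$ patterns. We shrink it by Carathéodory reduction, as in the recombination method of Litterer and Lyons (2012). While the monomial vectors of $Y_C$ on the support are linearly dependent, we move the probabilities along a dependency until one vanishes. This preserves the moments and the total mass, and leaves at most $8^\beta$ patterns.

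Bit lengths do not accumulate across levels. The final probabilities are the unique solution of a linear system whose coefficients are monomials of $Y_C$ and whose right side lists the true moments. All of these are integers of $2^{O(\beta)}$ bits. By Cramer's rule the probabilities have $2^{O(\beta)}$ bits, so each of the fewer than $N$ merges takes $2^{O(\beta)}$ time.

**Theorem 2.** *For any dataset, `compress` runs deterministically in $N2^{O(\beta)}$ time. It returns the distributions of $J\le2^{O(\beta)}$ independent random vectors $X_1,\dots,X_J$ in $\mathbb Z^m$ such that*
$$d_{\rm TV}(S,\ s_0+X_1+\dots+X_J)\le\delta.$$
*Each $X_j$ has at most $8^\beta$ values, and its probabilities are multiples of $q^{-4}$.*

*Proof.* The time and size bounds were shown above. Let $S'$ be $s_0$ plus the sum of the outputs before rounding. Every value of $S'$ comes from a swap pattern, so (1) applies. We show that $|\widehat S(\omega)-\widehat{S'}(\omega)|\le q^{-3}$ for every $\omega$.

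At a damped frequency, both transforms have modulus at most $q^{-4}$. So fix a linear frequency with its vector $\theta$. For a block $C$, let $\phi_C=\prod_{n\in C}\phi_n$, let $\psi_C$ be the transform of $X_C$, and let
$$\sigma_C=\sum_{n\in C}\rho_n^2=\theta^\top\Sigma_C\theta.$$
Call $C$ **light** if $\sigma_C\le\tau:=16^{-\beta}$. Every singleton is light.

We first bound the error of a light block. With $Z=\langle\theta,Y_C(b)\rangle/2$, we have
$$\sum_{n\in C}b_n\rho_n=\frac12\sum_{n\in C}\rho_n+Z.$$
The moments of $Z$ up to degree $2\beta$ agree under $\nu_C$ and under uniform swaps. By Khintchine's inequality, $\mathbb EZ^{2\beta}\le(2\beta-1)!!\,(\sigma_C/4)^\beta$ under the latter, and hence under both. The Taylor polynomial of $e^{\mathrm iZ}$ of degree $2\beta-1$ has error at most $Z^{2\beta}/(2\beta)!$. Therefore
$$|\phi_C-\psi_C|\le2(\sigma_C/4)^\beta\le\tau^\beta=q^{-4}\qquad\text{for light }C.\tag{4}$$

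*Case 1: every block is light.* There are at most $N$ retired blocks, and all factors have modulus at most $1$. By (4), the transforms differ by at most $Nq^{-4}\le q^{-3}$.

*Case 2: some block is not light.* Take such a block on the lowest possible level. It was merged from two blocks, and one of them, $C$, has $\sigma_C>\tau/2$. All blocks on the level of $C$ are light, and $C$ remained active while $\Gamma$ disjoint spanners were retired on that level.

Each of these spanners expresses $\Sigma_C$, and hence $\sigma_C$, using at most $\beta^2$ coefficients in $[-2,2]$. So each contains a block $C'$ with $\sigma_{C'}\ge\tau/(4\beta^2)$. This block is light, so (2) and (4) give
$$\max(|\phi_{C'}|,|\psi_{C'}|)\le1-\frac{\tau}{64\beta^2}+\tau^\beta\le1-\frac{\tau}{128\beta^2}.$$
Both transforms contain $\Gamma$ such factors. Each thus has modulus at most
$$\exp\Big(-\frac{\Gamma\tau}{128\beta^2}\Big)=\exp\Big(-\frac{64^\beta}{128\beta^2}\Big)\le q^{-4},$$
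because $64^\beta\ge512\beta^4$ for $\beta\ge3$.

By (1), $d_{\rm TV}(S,S')\le q^{-2}$. In step 4 we round probabilities down and give the leftover mass to one value of the same factor. This changes each of at most $N$ factors by at most $8^\beta q^{-4}\le q^{-3}$ in total variation. The total error is at most $2q^{-2}\le\delta$. ∎

**Corollary 1.** *We can draw $K$ independent samples from a distribution within $\delta$ of the null distribution in $(N+K)2^{O(\beta)}$ time.*

*Proof.* Run `compress` once. For each sample, draw $X_1,\dots,X_J$ and add them to $s_0$. ∎

The well-known Walsh–Hadamard construction gives *pairwise* independent samples at similar cost. The samples here are fully independent, and their joint distribution is within $K\delta$ of ordinary MC.

## 5 Faster Paired-Permutation Tests

After compression, we can afford an algorithm whose error grows with every convolution. In this section $m$ is fixed, and arithmetic operations and evaluations of $h$ have unit cost.

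Call a statistic **semialgebraic** if the sign of $h(y)-h(s_0)$ is determined by the signs of $\ell$ given polynomials in $y$ of degree at most $d$, where $\ell$ and $d$ are constants. Call it **piecewise linear** if $d=1$.

**Example.** The statistic $h(y)=\max_j|y_j|$, which corrects for comparing $m$ additive metrics at once, is piecewise linear. Differences in $F_1$, Matthews correlation and Pearson correlation are semialgebraic. For $F_1$ we may take $m=2$, since the counts of one system determine those of the other. BLEU has an exponential brevity penalty, so only Corollary 1 applies to it.

A **coloring** of an even number of points assigns $+1$ to half of them and $-1$ to the rest. Its **imbalance** on a set is the absolute value of the sum of the colors in that set. The following lemma collects known tools, and we prove it in App. A.

**Lemma 3.** *Fix $\gamma>0$. In $k(\log k)^{O(1)}$ expected time we can color $k$ points so that the imbalance on every fixed translate of $A$ is at most $\Delta(k)$, where:*

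1. *$\Delta(k)=(\log k)^{O(1)}$, always, for a piecewise-linear statistic;*
2. *$\Delta(k)=O(k^{1-1/m+\gamma})$, always, for a semialgebraic statistic;*
3. *$\Delta(k)=O(k^{1/2-1/(2m)+\gamma})$, in expectation, for a semialgebraic statistic.*

We use colorings to round probabilities one bit at a time, following Lovász et al. (1986). Let $K$ be a power of two.

> **Algorithm 2:** `compressed_perm_test`
>
> 1. Run `compress` with $\delta=\varepsilon/2$. Let $\mu$ be the point mass at $s_0$.
> 2. For $j=1,\dots,J$:
>    - Convolve $\mu$ with the distribution of $X_j$.
>    - For $\eta=\frac1{Kq^4},\frac2{Kq^4},\frac4{Kq^4},\dots,\frac1{2K}$: color the points whose mass is an odd multiple of $\eta$, and add $\eta$ times its color to the mass of each.
> 3. Return $\mu(A)$.

**Theorem 3.** *Fix $\gamma>0$. For a suitable $K$, `compressed_perm_test` returns $\hat p$ in $(N+\varepsilon^{-c})2^{O(\beta)}$ expected time, with the following guarantees.*

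1. *For a piecewise-linear statistic, $c=1$ and $|\hat p-p|\le\varepsilon$ always.*
2. *For a semialgebraic statistic, $c=m+\gamma$ and $|\hat p-p|\le\varepsilon$ always.*
3. *For a semialgebraic statistic, $c=\frac{2m}{m+1}+\gamma$ and $\mathbb E|\hat p-p|\le\varepsilon$.*

*Proof.* Suppose the masses of $\mu$ are multiples of $1/K$ before iteration $j$. After the convolution, $\mu$ has at most $8^\beta K$ points, with masses that are multiples of $1/(Kq^4)$.

At each $\eta$, the total mass $1$ is an even multiple of $\eta$, so an even number of points are colored. The update keeps masses nonnegative, preserves their sum, and makes them multiples of $2\eta$. The iteration therefore ends with multiples of $1/K$.

The values of $\eta$ sum to less than $1/K$. So the rounding in one iteration changes the mass of any fixed translate of $A$ by at most $\Delta(8^\beta K)/K$, always or in expectation according to the case.

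Let $\mu'_j$ and $\mu_j$ be the measures before and after this rounding. Let $R_j=X_{j+1}+\dots+X_J$, drawn independently of the algorithm. Telescoping gives
$$\hat p-\mathbb P\Big[s_0+\sum_jX_j\in A\Big]=\sum_{j=1}^J\mathbb E_{R_j}\big[(\mu_j-\mu'_j)(A-R_j)\big].$$
With Theorem 2, the error is at most $\varepsilon/2+J\Delta(8^\beta K)/K$.

Now apply Lemma 3 with a sufficiently small value in place of $\gamma$. Since $J\le2^{O(\beta)}$ and $\log_2(1/\varepsilon)\le\beta^2$, some $K=\varepsilon^{-c}2^{O(\beta)}$ makes the second term at most $\varepsilon/2$. There are $J$ convolutions and $4\beta^2J$ colorings, each on at most $8^\beta K$ points, which gives the time bound. ∎

A certified error bound also yields the *exact* decision of the test. Recall the version of the test that breaks ties at random. It rejects at level $\alpha$ when
$$p^*=\mathbb P[h(S)>h(s_0)]+\zeta\,\mathbb P[h(S)=h(s_0)]<\alpha,$$
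where $\zeta$ is uniform on $[0,1]$. Under the null hypothesis, $p^*$ is uniform on $[0,1]$.

**Corollary 2.** *Let the statistic be piecewise linear and let $G\le N^{O(1)}$. We can decide without error whether $p<\alpha$ in $(N+|p-\alpha|^{-1})N^{o(1)}$ expected time. Under the null hypothesis, we can decide without error whether $p^*<\alpha$ in $N^{1+o(1)}$ expected time.*

*Proof.* Let $T_0\ge N$ be a polynomial bound on the time of exact convolution by dynamic programming. Run Theorem 3(1) with $\varepsilon=1/N,1/(2N),1/(4N),\dots$ until $|\hat p-\alpha|>\varepsilon$, which settles the decision. This happens at the latest when $\varepsilon<|p-\alpha|/2$. If $1/\varepsilon$ first exceeds $T_0$, run the exact algorithm instead. Throughout, $2^{O(\beta)}=N^{o(1)}$, so the expected time is
$$\big(N+\min(T_0,|p-\alpha|^{-1})\big)N^{o(1)}.$$
Given $\zeta$, the value $p^*$ is a convex combination of the probabilities of $A$ and of $\{y:h(y)>h(s_0)\}$. Lemma 3 and Theorem 3 apply equally to the latter set, so the same bound holds with $p^*$ in place of $p$. For uniform $p^*$ we have $\mathbb E\min(T_0,|p^*-\alpha|^{-1})=O(\log T_0)$. ∎

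## 6 A Matching Lower Bound

The size $2^{O(\sqrt{\log N})}$ cannot be improved by any other form of summary, even one that only answers one-sided tests of a difference in total score.

**Theorem 4.** *Let $m=1$, $G=N\ge4$ and $g(u,v)=u-v$. Any summary that determines every tail probability $\mathbb P[S\ge y]$ to within $N^{-3}$ needs at least $2^{\sqrt{\log_2N}-2}-1$ bits on some dataset.*

*Proof.* Let $r$ be the largest integer with $2^{r(r+1)}\le N$, so that $r>\sqrt{\log_2N}-2$. For $y\in\mathbb Z^r$, let $\lambda(y)=\sum_jy_j2^{(r+1)(j-1)}$.

For each family $\mathcal F\subseteq\{0,1\}^r\setminus\{0\}$, form a dataset with one pair $(\lambda(a),0)$ for every $a\in\mathcal F$, padded with pairs $(0,0)$. Then $S=\lambda(Y)$, where $Y=\sum_{a\in\mathcal F}\pm a$ has independent uniform signs. The vector $Y$ lies in $\{-2^{r-1},\dots,2^{r-1}\}^r$. This set has at most $N$ points, and $\lambda$ is injective on it.

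Suppose two families have the same summary. Their tail probabilities differ by at most $2N^{-3}$, so their point masses differ by at most $4N^{-3}$. Their moments of $Y$ of degree at most $2r$ thus differ by at most
$$4N^{-3}\cdot N\cdot2^{2r(r-1)}\le4\cdot2^{-4r}<1.$$
These moments are integers, so they are equal.

Hence the functions $\log\mathbb Ee^{\langle\theta,Y\rangle}=\sum_{a\in\mathcal F}\log\cosh\langle\theta,a\rangle$ of the two families agree up to order $2r$. Every Taylor coefficient of $\log\cosh$ of positive even order is nonzero. So for nonempty $T\subseteq\{1,\dots,r\}$, the coefficient of $\prod_{j\in T}\theta_j^2$ is a nonzero constant, depending only on $|T|$, times
$$|\{a\in\mathcal F:a_j=1\text{ for all }j\in T\}|.$$
These counts determine $\mathcal F$ by inclusion–exclusion, so the two families coincide.

There are therefore $2^{2^r-1}$ different summaries, and one has at least $2^r-1$ bits. ∎

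In this setting, each entry, multiplicity, value and probability in Theorems 1 and 2 takes $O(\log N)$ bits. The total sizes in both theorems are thus optimal up to the constant in the exponent.

## 7 Conclusion

For a fixed number of polynomially bounded scores, describing the paired-permutation null distribution to high polynomial accuracy takes $2^{\Theta(\sqrt{\log N})}$ bits in the worst case. Such a description can be found deterministically in almost-linear time. Up to subpolynomial factors, it turns the product of dataset size and sampling cost into a sum. For piecewise-linear statistics, it also removes $m$ from the exponent of certified testing.

The results are asymptotic. With our constant $\Gamma=2^{10\beta}$, Algorithm 1 would leave a test set of realistic size unchanged, and we report no experiments. It remains open to find practical constants, and to compute the multiplicities of Theorem 1 in almost-linear time.

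## Ethical Concerns

This work is theoretical and uses no data. Its errors are additive, so an estimate smaller than the error bound should be reported as an interval.

## A Proof of Lemma 3

In every case we pair the points and give opposite colors to the two points of each pair.

**Piecewise-linear statistics.** We use Theorem 1.1 of Alweiss et al. (2021), together with the dyadic decomposition they apply it to. Given $t$ vectors in $\mathbb R^D$ of Euclidean norm at most $1$, their algorithm finds, with probability at least $1/2$, signs whose signed sum has maximum norm $O(\log 2Dt)$. It runs in time linear in the number of nonzero entries.

Rank the points by each of the $\ell$ affine functions, breaking ties arbitrarily. Translating $A$ changes only the constant terms of these functions. So each sign of each function corresponds to an interval of ranks.

Let $L=\lceil\log_2k\rceil+1$, and call a product of $\ell$ dyadic rank intervals a dyadic box. Every point lies in $L^\ell$ dyadic boxes. The points in any translate of $A$ form a disjoint union of at most $(6L)^\ell$ dyadic boxes.

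Pair the points arbitrarily. For each pair, take the difference of the two incidence vectors over the nonempty dyadic boxes. Its norm is at most $\sqrt{2L^\ell}$. After scaling, the algorithm above orients the pairs so that every dyadic box has imbalance $O(L^{\ell/2+1})$. We check this bound directly and repeat on failure. Every translate of $A$ then has imbalance $L^{O(\ell)}$, which proves (1).

**Semialgebraic statistics.** We first order the points so that the sign of any polynomial of degree at most $d$ changes $O(k^{1-1/m+\gamma})$ times along the order. For $m=1$, sorting suffices.

For $m\ge2$ we use the multilevel partition theorem of Matoušek and Patáková (2015). It gives a constant $c_0=c_0(m,d)$ such that the following holds for every constant $r>1$. In $O(k)$ expected time, any $k$ points in $\mathbb R^m$ can be split into $O(1)$ exceptional points and $m$ groups of $O(1)$ parts. Each part in group $j$ has at most $k/r_j$ points, for some $r_j\ge r$. Any polynomial of degree at most $d$ has nonconstant sign on at most $c_0r_j^{1-1/m}$ parts of group $j$.

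Order each part recursively and concatenate. This takes $O(k\log k)$ expected time. The maximum number of sign changes satisfies
$$T(k)\le O(1)+\sum_{j=1}^mc_0\,r_j^{1-1/m}\,T(k/r_j).$$
Choosing $r$ with $mc_0r^{-\gamma}\le1/2$ gives $T(k)=O(k^{1-1/m+\gamma})$ by induction.

As in Matoušek et al. (1993), pair consecutive points and orient each pair independently at random. Any translate of $A$ is determined by $\ell$ polynomials of degree at most $d$, so it separates at most $\ell T(k)$ pairs. Only these pairs contribute to its imbalance, each with an independent uniform sign. The imbalance is therefore always at most $\ell T(k)$, and its expectation is at most $\sqrt{\ell T(k)}$. This proves (2) and (3). ∎
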